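\documentclass[english,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\N}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{The Cost of State Delay Variation for Uncertain Second-Order Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limits that hold for every deterministic causal controller are derived for second-order systems with a known input delay and bounded state delays whose rates are at most $\mu$. The unknown nonlinearities are time-varying and globally Lipschitz in a fixed combination of position and velocity. Lyapunov-Krasovskii analysis multiplies the Lipschitz constant of the delayed nonlinearity by $(1-\mu)^{-1/2}$. This factor is compared with the best tracking condition that uses neither the size of the state delays nor further derivative bounds. If the dimension and the number of state delays are unrestricted, the factor is exact for every $\mu<1$. Two further results concern plants whose only nonlinearity is the delayed one. With one state delay and unrestricted dimension, the factor is exact to first order at $\mu=0$. With $m$ state delays, in every dimension $n\geq m$, the true factor is $\min\{(1-\mu)^{-1/2},\sqrt{m}\}$ up to absolute constants, and a rate bound enlarges the tolerable uncertainty if and only if $\mu<1$.
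\end{abstract}

\section{Introduction}

Predictor feedback compensates long input delays in nonlinear systems with state delays when a model is available (cf. \cite{BLK,YuLin}). For uncertain second-order systems, Kamalapurkar, Fischer, Obuz, and Dixon \cite{KFOD} obtained uniformly ultimately bounded (UUB) tracking under a known input delay and an unknown state delay $\tau$ of arbitrary size. Unknown input delays were treated later in \cite{Obuz}. The result in \cite{KFOD} requires $|\dot{\tau}|\leq\mu<1$, and the input delay that it certifies shrinks to zero as $\mu\to1$. The cause is common to classical Lyapunov-Krasovskii (LK) and $L^{2}$ arguments: a delay of rate $\mu$ can multiply the $L^{2}$ norm of a signal by $(1-\mu)^{-1/2}$ (cf. \cite{Gu,Kao}). Razumikhin arguments \cite{Gu} avoid this factor but gain nothing from slow variation, and recent designs such as \cite{Talitckii} exploit the size of the delay. These are sufficient conditions. They do not tell how much of the factor is due to the plant and how much to the method.

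Limits on all controllers are known for Lipschitz uncertainty in discrete time \cite{XieGuo}, for disturbance attenuation under input delay \cite{KK}, and for unstructured dynamic uncertainty \cite{PoollaTing}. The optimal linear $H^{\infty}$ performance under input delay is also classical \cite{Sarason,FTZ}. For a fixed linear loop, the peak-gain condition is necessary against dynamic perturbations \cite{DahlehOhta}, and the Zames-Falb test becomes exact when the loop is replicated in high dimension \cite{KS}. None of these results addresses the rate of a state delay.

In this paper, the effect of the rate is quantified against all deterministic causal controllers. The plant is that of \cite{KFOD}, extended to allow $m$ different state delays. Its undelayed and delayed nonlinearities have global Lipschitz constants $L_{f}$ and $L_{g}$ with respect to a fixed combination of position and velocity. The conditions sought may not depend on the size of the state delays or on further derivative bounds. Let $\gamma$ and $\Gamma$ be the $L^{2}$ gain and the peak gain of the nominal plant over one input delay interval. Three results are proved.

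a) For unrestricted dimension and unrestricted $m$, the exact threshold is $(L_{f}+L_{g}/\sqrt{1-\mu})\gamma=1$ for every $\mu<1$ (Theorem \ref{thm:exact}).

b) For a single state delay, as in \cite{KFOD}, with $L_{f}=0$ and unrestricted dimension, the largest tolerable $L_{g}$ is $(1-\mu/2+o(\mu))/\gamma$. Hence the LK factor is still exact to first order (Theorem \ref{thm:slope}).

c) For $L_{f}=0$, in every dimension $n\geq m$, the largest tolerable $L_{g}$ is of order $\max\{\sqrt{1-\mu},1/\sqrt{m}\}/\Gamma$ when $\mu<1$. It equals $1/(\sqrt{m}\,\Gamma)$ for all $\mu\geq1$ and is strictly larger for all $\mu<1$. For a single delay, the relative excess is of order $1-\mu$ (Theorem \ref{thm:one}).

Thus, for this class, the collapse of the guarantee in \cite{KFOD} at $\mu=1$ can be removed, but only by an argument that uses the number of delays. The value $\mu=1$ remains critical, since it is where a rate bound stops being useful.

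The sufficiency half of a) is a standard combination of \cite{Sarason,FTZ} with the small-gain theorem. The converses borrow three general ideas: choosing the plant along the trajectory \cite{XieGuo}, replaying peaks \cite{DahlehOhta}, and replicating the loop \cite{KS}. The difficulty here is that the nonlinearities are memoryless, all replay must pass through rate-limited delays, and the controller may react to the construction in any way.

\section{Dynamic System}

The plant is
\begin{equation}
\ddot{x}=f(x,\dot{x},t)+g(x_{\tau},\dot{x}_{\tau},t)+d(t)+u(t-h),\qquad t\geq0,\label{eq:plant}
\end{equation}
where $x,u\in\mathbb{R}^{n}$, the input delay $h>0$ is known, and $u=0$ at negative times. For a signal $v$ with values in $\mathbb{R}^{n}$,
\[
v_{\tau}(t)\triangleq\left[v_{1}(t-\tau_{1}(t)),\ldots,v_{n}(t-\tau_{n}(t))\right]^{T}.
\]
At most $m$ of the functions $\tau_{i}$ are distinct, where $1\leq m\leq n$. The state delay of \cite{KFOD} corresponds to $m=1$. Initial histories are $C^{1}$, and a plant starts \emph{from rest} if its history is zero. The Euclidean norm is written $\|\cdot\|$, and $*$ is the convolution of functions that vanish at negative times.

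\begin{assumption}\label{as:smooth}
The functions $f$ and $g$ are $C^{2}$. They and their partial derivatives of order at most two are bounded, uniformly in $t$, when the state arguments range over a compact set. The signals $d$ and $\dot{d}$ are bounded.
\end{assumption}

\begin{assumption}\label{as:delay}
The state delays are $C^{1}$, with $0\leq\tau_{i}\leq\bar{\tau}$ and $|\dot{\tau}_{i}|\leq\mu$. Any $\mu\geq0$ is allowed, and $\theta\triangleq\max\{1-\mu,0\}$.
\end{assumption}

\begin{assumption}\label{as:lip}
For a fixed $b\geq0$,
\[
\|f(x,v,t)-f(x',v',t)\|\leq L_{f}\|(x-x')+b(v-v')\|,
\]
and $g$ satisfies the same inequality with the constant $L_{g}$.
\end{assumption}

The choice $b=0$ describes position-dependent forces. For $b>0$, the combination in Assumption \ref{as:lip} has the form of the filtered error $e_{2}$ in \cite{KFOD}.

\begin{rem}
A time-varying input delay $\tau_{u}(t)\in[0,h]$ with $\dot{\tau}_{u}<1$ that is known in advance reduces to (\ref{eq:plant}). Indeed, with $\phi(t)\triangleq t-\tau_{u}(t)$, the causal command $u(\phi^{-1}(s)-h)$ sent at time $s$ delivers $u(t-h)$ at time $t$. The lower bounds already hold for the constant delay $h$.
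\end{rem}

\section{Control Objective}

Let the desired trajectory $x_{d}$ and its first three derivatives be bounded on $\mathbb{R}$, and define
\[
e\triangleq x-x_{d},\qquad y\triangleq e+b\dot{e}.
\]
A \emph{controller} is any deterministic rule that produces a locally integrable $u$ whose restriction to $[0,t]$ is determined by $(x,\dot{x})$ up to time $t$. Since $h>0$ and the nonlinearities are globally Lipschitz, the method of steps gives a unique global closed-loop solution.

A \emph{family} is a set of plants $(f,g,d,\tau)$ that share $n$, $m$, and all the bounds in Assumptions \ref{as:smooth}-\ref{as:lip}. With $h$ and $b$ fixed, the parameters $(n,m,L_{f},L_{g},\mu)$ are \emph{feasible} if, for every family with these parameters and every $x_{d}$, some controller keeps $e$ and $\dot{e}$ bounded for each member started from rest. The controller may be designed with full knowledge of the family. This weak objective is chosen to strengthen the lower bounds; the positive results give global UUB tracking. The margin against delayed uncertainty is
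\[
\Lambda_{n,m}(\mu)\triangleq\sup\{L_{g}\mid(n,m,0,L_{g},\mu)\text{ is feasible}\}.
\]

The impulse response from force to $y$ is $k(t)\triangleq b+t$. Define
\[
\Gamma(t)\triangleq\int_{0}^{t}k(s)\,ds,\qquad(K\psi)(t)\triangleq\int_{0}^{t}k(t-s)\psi(s)\,ds,
\]
and let $\gamma$ be the norm of $K$ on $L^{2}(0,h)$. Young's inequality gives $\gamma\leq\Gamma(h)$. For $x_{d}=0$ and a start from rest, every controller yields
\begin{equation}
y=k*\left(f+g+d+u(\cdot-h)\right).\label{eq:open}
\end{equation}

A real kernel $\kappa$ on $[0,\infty)$ is \emph{admissible} if it is smooth, has bounded support, and equals $k$ on $[0,h]$. Given such a kernel, let $\Phi$ solve $\Phi+b\dot{\Phi}=\kappa$ with $\Phi(0)=0$, and put $Q(t)\triangleq\ddot{\Phi}(t+h)$. Then $\Phi(t)=t$ on $[0,h]$, $Q(0)=\dot{Q}(0)=0$, and $\Phi$ and all its derivatives decay exponentially. The associated controller is
\begin{equation}
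u(t)\triangleq\int_{0}^{t}\left(\ddot{Q}(t-s)e(s)-Q(t-s)u(s-h)\right)ds.\label{eq:u}
\end{equation}
Let $w\triangleq f+g+d-\ddot{x}_{d}$, so that $\ddot{e}=w+u(\cdot-h)$. Two integrations by parts give the first identity below, and the other two follow by substitution:
\begin{equation}
\begin{aligned}
u&=Q*w+Q\dot{e}(0)+\dot{Q}e(0),\\
e&=\Phi*w+\Phi\dot{e}(0)+\dot{\Phi}e(0),\\
y&=\kappa*w+\kappa\dot{e}(0)+\dot{\kappa}e(0).
\end{aligned}\label{eq:closed}
\end{equation}

Two of the lower bounds use the following auxiliary object. A \emph{pattern} consists of a period $T\geq h$ and $N$ channels. Channel $j$ has a starting time $s_{j}\in[0,T)$, a pulse $\psi_{j}\in C_{c}^{\infty}(0,h)$, and a smooth $T$-periodic delay $\tau_{j}\geq0$ with $|\dot{\tau}_{j}|\leq\mu$. The functions $\psi_{j}$ and $K\psi_{j}$ are extended by zero outside $[0,h)$. Thus $K\psi_{j}$ is the part of the pulse response that occurs before any reaction can arrive. With sums over all channels and all $l\in\mathbb{Z}$, let
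\begin{align*}
W(t)&\triangleq\sum_{j,l}\psi_{j}(t-s_{j}-lT)^{2},\\
X(t)&\triangleq\sum_{j,l}(K\psi_{j})(t-s_{j}-lT)^{2},\\
X^{\tau}(t)&\triangleq\sum_{j,l}(K\psi_{j})(t-\tau_{j}(t)-s_{j}-lT)^{2}.
\end{align*}

\section{Stability Analysis}

The first lemma is a small-gain theorem that leaves the signal norm free. A norm $\N$ on $L^{\infty}(\mathbb{R})$ is called \emph{suitable} if $|v|\leq|v'|$ implies $\N(v)\leq\N(v')$, and $\sup_{t}\int_{t-h}^{t}|v|$ is at most a constant multiple of $\N(v)$. For vector signals, $\N(v)\triangleq\N(\|v\|)$.

\begin{lem}\label{lem:gain}
Let $\kappa$ be admissible, let $\N$ be suitable, and let $0<\rho<1$. Suppose that
\begin{equation}
L_{f}\N(\kappa*v)+L_{g}\N((\kappa*v)_{\tau})\leq\rho\N(v)\label{eq:gain}
\end{equation}
for all bounded $v$ that vanish at negative times and all delays of a family. Then, under (\ref{eq:u}), the signals $e$, $\dot{e}$, and $u$ are globally UUB over that family.
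\end{lem}
\begin{IEEEproof}
The assumptions give $\|w\|\leq L_{f}\|y\|+L_{g}\|y_{\tau}\|+C_{0}$, with $C_{0}$ common to the family. Let $H\triangleq\bar{\tau}+\max\operatorname{supp}\kappa$. For $t\geq H$, the initial terms in (\ref{eq:closed}) do not contribute to $y(t)$ or $y_{\tau}(t)$, and these vectors involve $w$ only on $[t-H,t]$. Hence,
\begin{equation}
\N(w1_{[s,t]})\leq\rho\N(w1_{[s-H,t]})+C_{0}\N(1),\qquad H\leq s\leq t.\label{eq:iterate}
\end{equation}
Taking $s=H$ shows that
\[
\N(w1_{[0,t]})\leq C_{1}\triangleq\frac{\N(w1_{[0,H]})+C_{0}\N(1)}{1-\rho}.
\]
By Gronwall's inequality, $C_{1}$ is bounded over the family on bounded sets of initial histories. Iterating (\ref{eq:iterate}) gives $\N(w1_{[jH,t]})\leq\rho^{j}C_{1}+C_{0}\N(1)/(1-\rho)$. Therefore $\int_{t-h}^{t}\|w\|$ is globally UUB. The claim follows from (\ref{eq:closed}) and the exponential decay of its kernels.
\end{IEEEproof}

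\begin{lem}\label{lem:sarason}
For every $\gamma'>\gamma$, there is an admissible kernel whose Laplace transform satisfies $\sup_{\omega}|\hat{\kappa}(i\omega)|<\gamma'$.
\end{lem}
\begin{IEEEproof}
Sarason's theorem \cite{Sarason} (see \cite{FTZ} for its use with delays) states that, for $F\in H^{\infty}$ of the right half-plane, $\min_{Y\in H^{\infty}}\|F-e^{-hs}Y\|_{\infty}$ equals the norm of the compression of multiplication by $F$ to $H^{2}\ominus e^{-hs}H^{2}\cong L^{2}(0,h)$. When $F$ is the transform of $k1_{[0,h]}$, this compression is $K$. Let $G=F-e^{-hs}Y$ have norm $\gamma$.

For $0<\varepsilon<1$, the function $G(s+\varepsilon)/(1+\varepsilon s)$ belongs to $H^{2}$ of the half-plane $\operatorname{Re}s>-\varepsilon$. It is therefore the transform of some $\kappa_{\varepsilon}\in L^{1}(0,\infty)$, and its modulus on the imaginary axis is at most $\gamma$. On $[0,h]$, $\kappa_{\varepsilon}=(e^{-\varepsilon t}k)*(\varepsilon^{-1}e^{-t/\varepsilon})$, which tends to $k$ in $L^{1}(0,h)$ as $\varepsilon\to0$. Hence the $L^{1}$ distance from $\operatorname{Re}\kappa_{\varepsilon}$ to the admissible kernels tends to zero. Taking real parts does not increase the supremum of the Fourier transform, and a perturbation changes that supremum by at most its $L^{1}$ norm.
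\end{IEEEproof}

The next lemma turns pointwise inequalities for a pattern into a family that defeats every controller.

\begin{lem}\label{lem:pattern}
Suppose that a pattern, a smooth positive $T$-periodic function $r$, and constants $\lambda_{f},\lambda_{g}\geq0$ satisfy
\[
W\leq r^{2},\qquad X\geq\lambda_{f}^{2}r^{2},\qquad X^{\tau}\geq\lambda_{g}^{2}r^{2},\qquad S\triangleq L_{f}\lambda_{f}+L_{g}\lambda_{g}>1.
\]
Then, for every large integer $R$, there is a family in dimension $n=NR$, with constants $L_{f},L_{g}$ and with the delays of the pattern, such that under every controller some member started from rest has unbounded $x+b\dot{x}$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: The family.} Take $x_{d}=0$ and $H\triangleq h+\max_{j,t}\tau_{j}(t)$. Fix $\rho\in(1/S,1)$, and choose $\beta,\eta>0$ so small that
\begin{equation}
e^{-\beta H}\lambda r(t)-2\eta\geq\rho\lambda r(t)\label{eq:slack}
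\end{equation}
for all $t$ and each nonzero $\lambda\in\{\lambda_{f},\lambda_{g}\}$.

Assign $R$ coordinates to each channel, and write $s_{i},\psi_{i},\tau_{i}$ for the data of coordinate $i$. Attach a sign $\epsilon_{i,l}\in\{-1,1\}$ to each starting time $s_{i,l}\triangleq s_{i}+lT$, $l\geq0$. Define a planned force $p$ and its early response $q$ by
\begin{align*}
p_{i}(t)&\triangleq R^{-1/2}\sum_{l\geq0}\epsilon_{i,l}e^{\beta s_{i,l}}\psi_{i}(t-s_{i,l}),\\
q_{i}(t)&\triangleq R^{-1/2}\sum_{l\geq0}\epsilon_{i,l}e^{\beta s_{i,l}}(K\psi_{i})(t-s_{i,l}).
\end{align*}
Each sum has at most one nonzero term. Consequently $\|p\|\leq e^{\beta t}r$, and for $t\geq H$,
\begin{equation}
\|q\|\geq e^{\beta(t-H)}\lambda_{f}r,\qquad\|q_{\tau}\|\geq e^{\beta(t-H)}\lambda_{g}r.\label{eq:q}
\end{equation}
Every coordinate of $q(t)$ and $q_{\tau}(t)$ has modulus at most $A(t)\triangleq CR^{-1/2}e^{\beta t}$, where $C$ depends only on the pattern.

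Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and one on $[\rho,\infty)$, with $0\leq\chi'\leq S$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, zero on $[0,H]$, and one on $[2H,\infty)$. Set $d\triangleq(1-\omega)p$ and
\[
g(x,v,t)\triangleq\frac{L_{g}\lambda_{g}}{S}\,\omega(t)\,\chi\!\left(\frac{\|x+bv\|}{\lambda_{g}e^{\beta t}r(t)}\right)p(t).
\]
Define $f$ in the same way from $L_{f}$ and $\lambda_{f}$. A function whose $\lambda$ is zero is taken to be zero.

Assumption \ref{as:lip} holds because $\chi'\leq S$ and $\|p\|\leq e^{\beta t}r$. On a compact set of states, $f$ and $g$ vanish after a time that does not depend on the signs, and only finitely many signs matter before that time. The same is true of $d$. Thus the plants given by all sign sequences satisfy Assumption \ref{as:smooth} with common bounds.

Fix a controller, and let $D\triangleq p-f-g-d$ along the trajectory. Then $\|D\|\leq\|p\|$ and $D=0$ on $[0,H]$. Moreover, $D(t)=0$ whenever
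\begin{equation}
\|y(t)\|\geq\rho\lambda_{f}e^{\beta t}r(t)\quad\text{and}\quad\|y_{\tau}(t)\|\geq\rho\lambda_{g}e^{\beta t}r(t).\label{eq:gate}
\end{equation}
By (\ref{eq:open}), for $t\geq h$,
\begin{equation}
y(t)=c(t)+q(t)-\int_{t-h}^{t}k(t-s)D(s)\,ds.\label{eq:split}
\end{equation}
Here $c(t)$ collects the responses to the input, to the pulses that start by time $t-h$, and to $-D$ on $[0,t-h]$. By causality, $c(t)$ depends only on the signs with $s_{i,l}\leq t-h$.

\emph{Step 2: Cancellation is unlikely at each time.} Let the signs be independent and uniform, and let $\mathcal{F}_{t}$ be generated by the finitely many signs with $s_{i,l}\leq t$. Fix $t\geq H$. Coordinate $i$ of $(c+q)_{\tau}(t)$ has the form $c_{i}+\epsilon_{i}a_{i}$, where $a_{i}$ is deterministic and $|a_{i}|\leq A=A(t)$. If $a_{i}\neq0$, then $\epsilon_{i}$ belongs to a pulse that starts after $t-\tau_{i}(t)-h\geq t-H$, and $c_{i}$ depends only on signs with strictly earlier starting times. Averaging over $\epsilon_{i}$ alone gives
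\[
\mathbb{E}_{\epsilon_{i}}\exp\left(-\frac{c_{i}^{2}+2\epsilon_{i}a_{i}c_{i}}{2A^{2}}\right)=e^{-c_{i}^{2}/(2A^{2})}\cosh\frac{a_{i}c_{i}}{A^{2}}\leq1.
\]
Coordinates with $a_{i}=0$ contribute factors that are at most one. Revealing the signs in chronological order, as in the usual exponential martingale argument, yields
\[
\mathbb{E}\left[\left.\exp\left(-\frac{\|(c+q)_{\tau}(t)\|^{2}-\|q_{\tau}(t)\|^{2}}{2A^{2}}\right)\right|\mathcal{F}_{t-H}\right]\leq1.
\]
The same bound holds without the delays. Let $B$ be the set of $t\geq H$ at which
\[
\|c+q\|<\|q\|-\eta e^{\beta t}\quad\text{or}\quad\|(c+q)_{\tau}\|<\|q_{\tau}\|-\eta e^{\beta t}.
\]
Either inequality forces the corresponding difference of squares below $-\eta^{2}e^{2\beta t}$. Markov's inequality therefore gives
\begin{equation}
\mathbb{P}(t\in B\mid\mathcal{F}_{t-H})\leq\varepsilon\triangleq2e^{-\eta^{2}R/(2C^{2})}.\label{eq:bad}
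\end{equation}

\emph{Step 3: One sign sequence makes $B$ sparse forever.} Let $Z_{j}$ be the measure of $B\cap[jH,(j+1)H)$, and put $\mathcal{G}_{j}\triangleq\mathcal{F}_{jH}$. Then $Z_{0}=0$, $Z_{j}$ is $\mathcal{G}_{j+1}$-measurable, and $\mathbb{E}[Z_{j+1}\mid\mathcal{G}_{j}]\leq\varepsilon H$ by (\ref{eq:bad}).

Suppose that the signs up to time $jH$ have been fixed so that $\mathbb{E}[Z_{j}\mid\mathcal{G}_{j}]\leq3\varepsilon H$. Each of the events
\[
Z_{j}>9\varepsilon H,\qquad\mathbb{E}[Z_{j+1}\mid\mathcal{G}_{j+1}]>3\varepsilon H
\]
has conditional probability at most $1/3$. Some choice of the signs up to time $(j+1)H$ avoids both. Induction produces a sign sequence with $Z_{j}\leq9\varepsilon H$ for all $j$. Fix this sequence.

\emph{Step 4: The planned force is sustained.} Take $R$ so large that $9\varepsilon<1$ and $18\varepsilon Hk(h)\max r<\eta$. This choice does not depend on the controller. The function
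\[
J(t)\triangleq k(h)\int_{t-H}^{t}e^{-\beta s}\|D(s)\|\,ds
\]
is continuous, and $J(H)=0$. By Minkowski's inequality, the integral in (\ref{eq:split}) and its delayed version both have norm at most $e^{\beta t}J(t)$.

If $t\geq H$, $t\notin B$, and $J(t)\leq\eta$, then (\ref{eq:slack}), (\ref{eq:q}), and (\ref{eq:split}) imply (\ref{eq:gate}), so $D(t)=0$. At a first time with $J(t)=\eta$, it would follow that $J(t)\leq18\varepsilon Hk(h)\max r<\eta$, a contradiction. Hence (\ref{eq:gate}) holds on the unbounded set $[H,\infty)\setminus B$, and $y$ is unbounded.
\end{IEEEproof}

\begin{thm}\label{thm:exact}
Consider (\ref{eq:plant}) under Assumptions \ref{as:smooth}-\ref{as:lip} with $0\leq\mu<1$. If
\begin{equation}
\left(L_{f}+\frac{L_{g}}{\sqrt{1-\mu}}\right)\gamma<1,\label{eq:exact}
\end{equation}
then a single admissible kernel in (\ref{eq:u}) gives global UUB tracking for all $n$, all $m$, and every family. If the left side of (\ref{eq:exact}) exceeds one, then $(n,m,L_{f},L_{g},\mu)$ is infeasible for some finite $n$ and $m$.
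\end{thm}
\begin{IEEEproof}
Choose $\gamma'>\gamma$ for which (\ref{eq:exact}) still holds, and take $\kappa$ from Lemma \ref{lem:sarason}. For $\beta>0$, the norm defined by
\[
\N(v)^{2}\triangleq\sup_{t}\int_{-\infty}^{t}e^{-2\beta(t-s)}|v(s)|^{2}ds
\]
is suitable. Causality and Plancherel's theorem give $\N(\kappa*v)\leq\sup_{\omega}|\hat{\kappa}(i\omega-\beta)|\,\N(v)$. The substitution $s\mapsto s-\tau_{i}(s)$ in each coordinate gives $\N(v_{\tau})\leq e^{\beta\bar{\tau}}\theta^{-1/2}\N(v)$. Hence (\ref{eq:gain}) holds for small $\beta$, and Lemma \ref{lem:gain} applies.

For the converse, each channel stretches its own response, and its delay recovers while the channel is idle. Let $\psi\in C_{c}^{\infty}(0,h)$ have unit $L^{2}$ norm, with $\gamma_{0}\triangleq\|K\psi\|_{L^{2}(0,h)}$ close to $\gamma$. Let $T\triangleq3h/\theta$, and choose a smooth $T$-periodic $\tau\geq0$ with $|\dot{\tau}|\leq\mu$ and $\tau(t)=T+\mu t$ on $[0,T/3]$. The increasing map $\phi(t)\triangleq t-\tau(t)$ takes $[T,4T/3]$ onto $[0,h]$ with slope $\theta$.

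For $j=0,\ldots,N-1$, set
\[
s_{j}\triangleq jT/N,\qquad\psi_{j}\triangleq\sqrt{T/N}\,\psi,\qquad\tau_{j}(t)\triangleq\tau(t-s_{j}).
\]
Then $W$, $X$, and $X^{\tau}$ are Riemann sums of mesh $T/N$ for the integrals over $\mathbb{R}$ of $\psi^{2}$, $(K\psi)^{2}$, and $((K\psi)\circ\phi)^{2}$. As $N\to\infty$, they converge uniformly in $t$ to $1$, $\gamma_{0}^{2}$, and $\gamma_{0}^{2}/\theta$. Lemma \ref{lem:pattern} therefore applies with a constant $r$ near one, $\lambda_{f}$ near $\gamma$, and $\lambda_{g}$ near $\gamma/\sqrt{\theta}$.
\end{IEEEproof}

\begin{rem}
For $b=0$, $\gamma^{-2}$ is the minimum of $\int_{0}^{h}\ddot{z}^{2}/\int_{0}^{h}z^{2}$ subject to $z(0)=\dot{z}(0)=0$, which is the first eigenvalue of a cantilever beam. Condition (\ref{eq:exact}) becomes
\[
\left(L_{f}+L_{g}/\sqrt{1-\mu}\right)h^{2}<z_{1}^{2}\approx3.516,
\]
where $z_{1}$ is the first positive root of $\cos z\cosh z=-1$.
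\end{rem}

A single bounded delay cannot stretch at all times, since the long-run mean of its rate is zero. The next construction concentrates the force where the delay grows. Stretching spreads this concentration, so the pulse shapes are perturbed to restore it. The perturbation costs only a second-order loss of gain.

\begin{thm}\label{thm:slope}
For a single state delay and $L_{f}=0$,
\[
\inf_{n}\Lambda_{n,1}(\mu)=\frac{1-\mu/2+o(\mu)}{\gamma}\qquad\text{as }\mu\downarrow0.
\]
\end{thm}
\begin{IEEEproof}
Theorem \ref{thm:exact} gives the lower bound $\sqrt{1-\mu}/\gamma$. It remains to prove the upper bound.

\emph{Step 1: The extremal pulse.} The operator $\psi\mapsto(K\psi)(h-\cdot)$ is compact and has the symmetric nonnegative kernel $k(h-t-s)1_{\{t+s\leq h\}}$. Its norm $\gamma$ is therefore an eigenvalue, with a unit eigenfunction $\psi\geq0$. Thus $\xi\triangleq K\psi/\gamma$ satisfies $\xi(t)=\psi(h-t)$ and $K^{*}\xi=\gamma\psi$. Both functions are smooth on $[0,h]$, because $K$ gains a derivative.

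The probability densities $P_{0}\triangleq\psi^{2}$ and $P_{1}\triangleq\xi^{2}$ are reflections of each other, so they have the same variance $\sigma^{2}$. Denote their means by $a_{0}$ and $a_{1}$.

Consider
\[
G(s)\triangleq\frac{1}{\gamma}K^{*}(t\xi)(s)-s\psi(s)=\frac{1}{\gamma}\int_{s}^{h}(t-s)k(t-s)\xi(t)\,dt.
\]
Since $\xi$ is nonnegative, nondecreasing, and nonzero, $0<G(s)\leq(h-s)\psi(s)$ for $s<h$. Hence $G$ is not a multiple of $\psi$, and there is a smooth $\varphi\perp\psi$ with $2\langle G,\varphi\rangle=1$. The functions $V_{0}\triangleq2\psi\varphi$ and $V_{1}\triangleq2\xi K\varphi/\gamma$ then satisfy
\begin{equation}
\int_{0}^{h}V_{0}=\int_{0}^{h}V_{1}=0,\qquad\int_{0}^{h}s\left(V_{1}(s)-V_{0}(s)\right)ds=1.\label{eq:moments}
\end{equation}

\emph{Step 2: Slow modulation.} Let $M(z)\triangleq e^{c\cos z}$ with $c>0$, and put
\[
\alpha\triangleq\int_{0}^{2\pi}M(z)\cos z\,dz\Big/\int_{0}^{2\pi}M(z)\,dz.
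\]
Then $\alpha\to1$ as $c\to\infty$. Fix $c$. The right side of
\begin{equation}
E'(z)=-M'(z)\sin z-\alpha M(z)\label{eq:E}
\end{equation}
has zero mean, so (\ref{eq:E}) has a smooth $2\pi$-periodic solution $E$. Put $\nu\triangleq\mu^{2/5}$, $\delta\triangleq\mu^{3/5}$, and $T\triangleq2\pi/\nu$. To each starting time $s$, assign the pulse
\[
\Psi_{s}\triangleq\sqrt{M(\nu s)}\,\psi+\frac{\delta E(\nu s)}{\sqrt{M(\nu s)}}\,\varphi,
\]
and define
\[
W_{0}(t)\triangleq\int_{0}^{h}\Psi_{t-s}(s)^{2}ds,\qquad W_{1}(t)\triangleq\frac{1}{\gamma^{2}}\int_{0}^{h}(K\Psi_{t-s})(s)^{2}ds.
\]
All error terms below are uniform in $t$, with constants independent of $\mu$. Let $\tilde{M}\triangleq M+\frac{1}{2}\sigma^{2}\nu^{2}M''$. Expanding the squares and using Taylor's theorem and (\ref{eq:moments}) gives, for $i=0,1$,
\begin{align}
W_{i}(t)&=\int_{0}^{h}\left[M(\nu(t-s))P_{i}(s)+\delta E(\nu(t-s))V_{i}(s)\right]ds+O(\delta^{2})\nonumber\\
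&=\tilde{M}(\nu(t-a_{i}))-\mu E'(\nu t)\int_{0}^{h}sV_{i}(s)\,ds+O(\mu^{6/5}),\label{eq:Wi}
\end{align}
because $\delta\nu=\mu$ and $\nu^{3}+\delta\nu^{2}+\delta^{2}=O(\mu^{6/5})$. The same $\tilde{M}$ appears for both values of $i$ because the two variances are equal.

Take the single delay
\[
\tau(t)\triangleq T+a_{0}-a_{1}+\delta\sin\nu t.
\]
It is positive for small $\mu$, and $|\dot{\tau}|\leq\mu$. With $z\triangleq\nu t$,
\[
\nu(t-\tau(t)-a_{1})=\nu(t-a_{0})-2\pi-\mu\sin z.
\]
Hence (\ref{eq:moments})-(\ref{eq:Wi}) yield
\begin{align*}
W_{1}(t-\tau(t))-W_{0}(t)&=-\mu M'(z)\sin z-\mu E'(z)+O(\mu^{6/5})\\
&=\alpha\mu M(z)+O(\mu^{6/5}).
\end{align*}
Since $W_{0}(t)=M(z)+O(\nu)$ and $\min M>0$,
\[
W_{1}(t-\tau(t))\geq\left(1+\alpha\mu-O(\mu^{6/5})\right)W_{0}(t).
\]

\emph{Step 3: Discretization.} Fix a small $\mu>0$. Form a pattern with $s_{j}\triangleq jT/N$, $\tau_{j}\triangleq\tau$, and $\psi_{j}\triangleq\sqrt{T/N}\,\zeta\Psi_{s_{j}}$, where $\zeta\in C_{c}^{\infty}(0,h)$ and $0\leq\zeta\leq1$. Choose $\zeta$ close to one in $L^{2}$, and then $N$ large. This makes the Riemann sums $W(t)$ and $X^{\tau}(t)$ uniformly as close as desired to $W_{0}(t)$ and $\gamma^{2}W_{1}(t-\tau(t))$.

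The inequalities of Lemma \ref{lem:pattern} then hold with $r^{2}=(1+\mu^{2})W_{0}$, $\lambda_{f}=0$, and $\lambda_{g}^{2}=\gamma^{2}(1+\alpha\mu-O(\mu^{6/5}))$, for every $L_{g}>1/\lambda_{g}$. Therefore
\[
\gamma\inf_{n}\Lambda_{n,1}(\mu)\leq1-\alpha\mu/2+O(\mu^{6/5}).
\]
Since $\alpha$ can be fixed arbitrarily close to one, the result follows.
\end{IEEEproof}

The last result holds in each fixed dimension, including $n=1$. Its controller accepts slightly higher peaks in $y$ in order to make them brief. A delay of rate below one can prolong a peak only by the factor $1/\theta$.

\begin{thm}\label{thm:one}
For $L_{f}=0$, all $1\leq m\leq n$, and all $\mu\geq0$, with $\theta=\max\{1-\mu,0\}$,
\begin{equation}
1+2^{-14}\theta\;\leq\;\sqrt{m}\,\Gamma(h)\Lambda_{n,m}(\mu)\;\leq\;(1+m\theta)^{2},\label{eq:one}
\end{equation}
and
\begin{equation}
\max\left\{\sqrt{\theta},m^{-1/2}\right\}\;\leq\;\Gamma(h)\Lambda_{n,m}(\mu)\;\leq\;6\max\left\{\sqrt{\theta},m^{-1/2}\right\}.\label{eq:order}
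\end{equation}
\end{thm}
\begin{IEEEproof}
\emph{Step 1: The lower bound in (\ref{eq:one}).} List the distinct maps $t\mapsto t-\tau_{i}(t)$ as $\phi_{1},\ldots,\phi_{m}$, with repetitions if there are fewer than $m$. Every signal $z$ satisfies
\begin{equation}
\|z_{\tau}(t)\|^{2}\leq\sum_{j=1}^{m}\|z(\phi_{j}(t))\|^{2}.\label{eq:m}
\end{equation}
For $\theta=0$, the bound follows from (\ref{eq:m}) and Lemma \ref{lem:gain}, using the $L^{\infty}$ norm and an admissible kernel whose $L^{1}$ norm is close to $\Gamma(h)$.

Let $\theta>0$. To verify (\ref{eq:gain}), rescale time by $h$, replacing each kernel $\kappa(t)$ by $h\kappa(ht)/\Gamma(h)$ and $L_{g}$ by $L_{g}\Gamma(h)$. The delay rates do not change, and now $h=\Gamma(h)=1$. Since $k$ is affine, nonnegative, and increasing, $k\leq2$ on $[0,1]$ and $k\geq1$ on $[1/2,1]$. Put
\[
\ell\triangleq\theta/1024,\qquad\kappa_{0}\triangleq k1_{[0,1]}-\tfrac{1}{2}1_{(1,1+\ell]}.
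\]
Choose an admissible $\kappa$ supported in $[0,2]$ with $|\kappa|\leq3$ and $\|\kappa-\kappa_{0}\|_{L^{1}}\leq\ell^{2}$.

Suppose first that $\|v\|\leq1$, and let $z\triangleq\kappa*v$. Then $\|z\|\leq1+\ell/2+\ell^{2}$. For $\delta\in[\ell,1/4]$, take unit vectors $\nu$ and $\nu'$ in the directions of $z(t)$ and $z(t+\delta)$. Taking inner products with them gives
\[
\|z(t)\|+2\|z(t+\delta)\|\leq3\ell^{2}+\int_{\mathbb{R}}\|\kappa_{0}(s)\nu+2\kappa_{0}(s+\delta)\nu'\|\,ds.
\]
The triangle inequality bounds the integral by $3(1+\ell/2)$. With $\Delta\triangleq\|\nu-\nu'\|$, this bound can be improved on two disjoint intervals.
\begin{itemize}
\item On $[1/2,3/4]$, both coefficients are at least one. The integrand is smaller by at least $2-\|\nu+\nu'\|\geq\Delta^{2}/4$.
\item On $(1-\delta,1-\delta+\ell]$, the first coefficient is at least one and the second is $-1$. The integrand is smaller by at least $2-\Delta$.
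\end{itemize}
Since $\ell\Delta-\Delta^{2}/16\leq4\ell^{2}$,
\[
\|z(t)\|+2\|z(t+\delta)\|\leq3-\ell/2+7\ell^{2}\leq3\lambda_{0},\qquad\lambda_{0}\triangleq1-\ell/8.
\]
Thus no two points of $\mathcal{E}\triangleq\{t\mid\|z(t)\|>\lambda_{0}\}$ are at a distance in $[\ell,1/4]$. It follows that $\mathcal{E}$ meets each interval of length $1/4$ in measure at most $\ell$. Because $\theta\leq\dot{\phi}_{j}\leq2$, the set $\phi_{j}^{-1}(\mathcal{E})$ meets each interval of length $2$ in measure at most $16\ell/\theta$. Also $\|z\|^{2}\leq\lambda_{0}^{2}+2\lambda_{0}\ell1_{\mathcal{E}}$, so (\ref{eq:m}) gives
\begin{equation}
m^{-1/2}\|z_{\tau}\|\leq\lambda_{0}+\frac{\ell}{m}\sum_{j=1}^{m}1_{\mathcal{E}}\circ\phi_{j}.\label{eq:excess}
\end{equation}

Define
\[
\N(v)\triangleq\inf_{\lambda\geq0}\left(\lambda+4I_{\lambda}(v)\right),\qquad I_{\lambda}(v)\triangleq\sup_{t}\int_{t-2}^{t}(\|v\|-\lambda)_{+}.
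\]
This functional is homogeneous and monotone, and it is subadditive because $I_{\lambda+\lambda'}(v+v')\leq I_{\lambda}(v)+I_{\lambda'}(v')$. It also satisfies $\int_{t-2}^{t}\|v\|\leq2\N(v)$, so it is a suitable norm. By (\ref{eq:excess}),
\[
m^{-1/2}\N(z_{\tau})\leq1-\ell/8+64\ell^{2}/\theta=1-2^{-14}\theta.
\]
For general $v$ and any $\lambda\geq0$, write $v=v'+v''$ with $\|v'\|\leq\lambda$ and $\|v''\|=(\|v\|-\lambda)_{+}$. Since $\|\kappa*v''\|\leq3I_{\lambda}(v)$,
\[
m^{-1/2}\N((\kappa*v)_{\tau})\leq(1-2^{-14}\theta)\lambda+3I_{\lambda}(v)\leq(1-2^{-14}\theta)\left(\lambda+4I_{\lambda}(v)\right).
\]
Take the infimum over $\lambda$. In the original units, Lemma \ref{lem:gain} applies whenever $L_{g}\sqrt{m}\,\Gamma(h)(1-2^{-14}\theta)<1$, which proves the lower bound.

\emph{Step 2: The upper bound in (\ref{eq:one}).} Let $h'\triangleq h/(1+m\theta)$. Since $\Gamma(h')\geq\Gamma(h)/(1+m\theta)^{2}$, it suffices to prove infeasibility when $L_{g}\sqrt{m}\,\Gamma(h')>1$. Choose $\psi\in C_{c}^{\infty}(0,h')$ with $0\leq\psi\leq1$ such that
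\[
\Gamma_{0}\triangleq\int_{0}^{h'}k(h'-s)\psi(s)\,ds
\]
satisfies $L_{g}\sqrt{m}\,\Gamma_{0}>1$. Let $T\triangleq3mh$. For $j=1,\ldots,m$, choose a smooth $T$-periodic $\tau_{j}$ with $|\dot{\tau}_{j}|\leq1-\theta\leq\mu$ and
\[
t-\tau_{j}(t)=-T+jh'+\theta t,\qquad t\in[0,mh'].
\]
Such a function exists because $mh'\leq T/3$, and it is positive because $\tau_{j}(0)\geq2T/3$. Any remaining coordinates use $\tau_{1}$.

Take $f=d=x_{d}=0$ and $\psi_{j}(t)\triangleq\psi(t-(j-1)h')$. For signs $\epsilon_{l,j}$ and the standard basis vectors $\mathbf{e}_{j}$, set
\[
g(x,v,t)\triangleq L_{g}\sqrt{1+\|x+bv\|^{2}}\,\sum_{l\geq0}\sum_{j=1}^{m}\epsilon_{l,j}\psi_{j}(t-lT)\mathbf{e}_{j}.
\]
The pulses have disjoint supports, so these plants form a family with constant $L_{g}$.

Fix a controller. For $t\in[0,mh']$, the amplitude $A_{l}(t)\triangleq\sqrt{1+\|y_{\tau}(lT+t)\|^{2}}$ is determined before time $lT$. Define
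\[
\omega_{j}(t)\triangleq k(jh'-t)\psi_{j}(t),\qquad\omega\triangleq\sum_{j}\omega_{j},\qquad S_{l,j}\triangleq L_{g}\int\omega_{j}A_{l}.
\]
Then $\omega\geq0$ and $\int\omega=m\Gamma_{0}$.

The signs are chosen in chronological order. For $t\in[jh',(j-1)h'+h]$, (\ref{eq:open}) gives $y_{j}(lT+t)=c(t)+\epsilon_{l,j}q(t)$, where
\[
q(t)\triangleq L_{g}\int k(t-s)\psi_{j}(s)A_{l}(s)\,ds\geq S_{l,j}.
\]
Neither $c$ nor $q$ depends on $\epsilon_{l,j}$ or on later signs. Indeed, the inputs involved were issued by time $lT+(j-1)h'$, and the other pulses of this period act on other coordinates. The points $jh'+\theta t$ with $t\in[0,mh']$ lie in the interval just considered. Since $|c+q|+|c-q|\geq2q$, one choice of $\epsilon_{l,j}$ ensures that
\[
\int\omega(t)\,|y_{j}(lT+jh'+\theta t)|\,dt\geq m\Gamma_{0}S_{l,j}.
\]
Moreover, $A_{l+1}(t)\geq m^{-1/2}\sum_{j}|y_{j}(lT+jh'+\theta t)|$. Therefore
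\[
\sum_{j}S_{l+1,j}\geq L_{g}\sqrt{m}\,\Gamma_{0}\sum_{j}S_{l,j}.
\]
The sum is positive for $l=0$, so it grows geometrically, and $y$ is unbounded.

\emph{Step 3: Proof of (\ref{eq:order}).} The lower bound follows from (\ref{eq:one}), Theorem \ref{thm:exact}, and $\gamma\leq\Gamma(h)$. For the upper bound, take $j\triangleq\min\{m,\lfloor1/\theta\rfloor\}$, with $j=m$ if $\theta=0$. Since $\Lambda_{n,m}\leq\Lambda_{n,j}$ and $j\theta\leq1$, (\ref{eq:one}) gives
\[
\Gamma(h)\Lambda_{n,m}(\mu)\leq4/\sqrt{j}\leq4\max\left\{m^{-1/2},\sqrt{2\theta}\right\}.
\]
\end{IEEEproof}

\begin{rem}
In the notation of \cite{KFOD}, a nonempty set of admissible initial conditions requires $\gamma_{1}\rho_{2}(0)^{2}<2k_{s}\sigma\leq k_{s}$. The gain conditions there also require $\gamma_{1}>1/(1-\mu)$ and an input delay below $1/(6k_{s})$. The certified input delay is therefore less than $(1-\mu)/(6\rho_{2}(0)^{2})$.

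For comparison, take $b=0$ and $L_{f}=0$. With one state delay, Theorem \ref{thm:one} shows that the largest input delay tends to $\sqrt{2/L_{g}}$ as $\mu\to1$. With unrestricted $n$ and $m$, Theorem \ref{thm:exact} shows that it equals $z_{1}(1-\mu)^{1/4}/\sqrt{L_{g}}$.
\end{rem}

\begin{rem}
In each family used for an impossibility result, all members have the same smooth periodic state delays. These results therefore remain valid if the controller is told the state delays in advance.
\end{rem}

\section{Conclusion}

For the Lipschitz class considered here, no deterministic causal controller improves the LK factor $(1-\mu)^{-1/2}$ uniformly over the dimension and the number of state delays. When the only nonlinearity is the delayed one, a single delay already attains this factor to first order at $\mu=0$ in high dimension. In that case, with $m$ delays and in any dimension, the factor saturates at order $\sqrt{m}$, and the margin becomes independent of the rate exactly at $\mu=1$.

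The constants $2^{-14}$ and $6$ have not been optimized. The exact single-delay margin at intermediate rates and the equality case of (\ref{eq:exact}) are not determined. The margin also remains open when the size of the state delays and the further derivative bounds are prescribed in advance.

\end{document}
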